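# No Tuning of Neural Thompson Sampling Beats $\tilde d\sqrt T$ Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Thompson Sampling (NeuralTS) scores each arm of a contextual bandit with an independent Gaussian draw centered at the output of a neural network. Zhang, Zhou, Li and Gu proved that its regret is $\tilde O(\tilde d\sqrt T)$, where $\tilde d$ is the effective dimension. We show that this bound is tight up to logarithms, however the algorithm is tuned. For every $d$ between $\log^6T$ and $\sqrt T/\log^2T$, we construct a single instance with $\tilde d\le d$ on which every choice of exploration variance and regularization gives regret $\Omega(d\sqrt T/\log^2T)$. The instance has a large but constant number of arms, contexts fixed in advance, a linear reward and standard Gaussian noise. At the largest $d$, every tuning has regret $\Omega(T/\log^4T)$, although $\tilde O(T^{3/4})$ is achievable.

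## 1 Introduction

In a contextual bandit, an agent repeatedly sees one feature vector for each of $K$ arms, pulls an arm, and observes a noisy reward. Thompson Sampling explores by acting greedily on random estimates of the rewards. Zhang et al. (2021) combined this principle with neural networks. Their algorithm, NeuralTS, draws a scalar reward independently for each arm and has regret $\tilde O(\tilde d\sqrt T)$ over $T$ rounds.

With finitely many arms and contexts fixed in advance, elimination algorithms achieve $\tilde O(\sqrt{\tilde dT})$ (Chu et al., 2011; Valko et al., 2013). Zhang et al. asked how NeuralTS could be adapted to reach this rate. Their paper suggests a natural candidate. The theory sets the exploration parameter $\nu$ to about $\sqrt{\tilde d}$, whereas the experiments select $\nu\le0.1$ by grid search on each data set. One might hope that the extra factor $\sqrt{\tilde d}$ comes only from cautious tuning.

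In this paper we rule this out. We make three contributions. First, we prove a lower bound on the regret of NeuralTS that matches the upper bound up to logarithms, in essentially the whole range $\tilde d\le\sqrt T$ where that bound is informative. It applies to the ReLU network trained by gradient descent.

Second, the hard instance does not depend on the hyperparameters. Even the best tuning for that instance, chosen in hindsight, fails.

Third, we show how independent per-arm draws amplify selection bias. Hamidi and Bayati (2020) defeated uninflated linear Thompson Sampling by adding up small biases from $d$ blocks. Inflation by $\nu$ weakens each bias by a factor of about $\nu$. Their total, about $\sqrt d/\nu$ standard deviations, is then hidden by the sampling noise once $\nu\gg d^{1/4}$. To cover the range up to $d^{1/2}$, we use repeated arms to multiply a small imbalance in pull counts by ten, and iterate this step.

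**Notation.** We write $[k]=\{1,\dots,k\}$ and $\Lambda=\log T$. The standard Gaussian distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Vectors carry the Euclidean norm and matrices the spectral norm. Our construction has two constants, $\gamma$ and $K_0$. Constants hidden in $O(\cdot)$ do not depend on them, while those hidden in $\lesssim$ may. Terms $o(\cdot)$ refer to $T\to\infty$ with $\gamma,K_0$ fixed, uniformly in everything else.

## 2 Problem Setting and the Algorithm

The contexts $x_{t,k}$, for $t\in[T]$ and $k\in[K]$, are unit vectors in $\mathbb R^d$ fixed in advance. Pulling arm $a_t$ yields $r_t=h(x_{t,a_t})+\xi_t$, where the $\xi_t$ are independent $N(0,1)$ variables. The regret is

$$R_T=\sum_{t=1}^T\Big(\max_k h(x_{t,k})-h(x_{t,a_t})\Big).$$

We use the network of Zhang et al. with one hidden layer, the depth used in their experiments:

$$f(x;\theta)=\sqrt m\,W_2\,\mathrm{ReLU}(W_1\bar x),\qquad \bar x=(x,x)/\sqrt2,\qquad g(x;\theta)=\nabla_\theta f(x;\theta).$$

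Their initialization $\theta_0$ has $W_1=\mathrm{diag}(W,W)$ and $W_2=(w^\top,-w^\top)$, with independent entries $W_{ij}\sim N(0,4/m)$ and $w_i\sim N(0,2/m)$.

**Algorithm 1 (NeuralTS; Zhang et al., 2021).** Given $\lambda,\nu>0$, start from $U_0=\lambda I$. In round $t$:

1. For each arm, compute $\sigma_{t,k}^2=\lambda\,g(x_{t,k};\theta_{t-1})^\top U_{t-1}^{-1}g(x_{t,k};\theta_{t-1})/m$.
2. Draw independent scores from $N(f(x_{t,k};\theta_{t-1}),\nu^2\sigma_{t,k}^2)$ and pull the arm with the largest score.
3. Obtain $\theta_t$ by $J$ gradient steps of size $\eta$, started at $\theta_0$, on the loss $\frac12\sum_{i\le t}(f(x_{i,a_i};\theta)-r_i)^2+\frac{m\lambda}2\|\theta-\theta_0\|^2$.
4. Set $U_t=U_{t-1}+g(x_{t,a_t};\theta_t)g(x_{t,a_t};\theta_t)^\top/m$.

## 3 Regret Analysis

We first recall the quantities in the upper bound, specialized to this depth.

**Definition 3.1.** Let

$$\kappa_0(u)=\frac12+\frac{\arcsin u}\pi,\qquad \kappa_1(u)=\frac u2+\frac{u\arcsin u+\sqrt{1-u^2}}\pi.$$

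The neural tangent kernel matrix $H\in\mathbb R^{TK\times TK}$ has entries $\kappa_1(u)+u\kappa_0(u)/2$, where $u$ is the inner product of the two contexts.

**Definition 3.2.** The effective dimension is $\tilde d=\log\det(I+H/\lambda)/\log(1+TK/\lambda)$.

**Assumption 3.3.** The matrix $H$ is positive definite, $|h|\le1$, and the vector $\mathbf h$ of all $TK$ mean rewards satisfies $2\mathbf h^\top H^{-1}\mathbf h\le1$.

Under this assumption, for $K\le T$ and constant confidence, Theorem 3.5 of Zhang et al. gives a tuning with $R_T=O((1+\tilde d)\sqrt T\log^{3/2}T)$. Our main result is a matching lower bound.

**Theorem 3.4.** There are absolute constants $K_0,T_0,c>0$ with the following property. Let

$$T\ge T_0,\qquad K_0\le K\le T,\qquad \log^6T\le d\le\sqrt T/\log^2T,$$

and let $Q\ge2$ be arbitrarily large. There is an instance with linear $h$, satisfying Assumption 3.3, such that for all $\lambda,\nu\in[1/Q,Q]$ we have $\tilde d\le d$ and

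$$\Pr\Big(R_T\ge \frac{c\,d\sqrt T}{\log^2T}\Big)\ge0.9 .$$

This holds for every sufficiently large width $m$, provided that

$$\eta=\frac{C_1}{m(\lambda+2T)}\ \text{ for a fixed } C_1\in(0,1],\qquad (1-\eta m\lambda)^J\le\nu\min\{1,\lambda\}\,T^{-3}.\tag{1}$$

**Remark 3.5.** Condition (1) says that the network is trained accurately. The choices in Theorem 3.5 of Zhang et al. satisfy it when $C_1\le1$ and the failure probability is at most $1/2$. The parameter $Q$ only determines how slightly we separate repeated contexts to make $H$ nonsingular. The lower bound does not depend on it.

**Remark 3.6.** For no $\varepsilon>0$ and no function $F$ can tuning give regret $F(K)\,\tilde d^{1-\varepsilon}\sqrt T\,\mathrm{polylog}(T)$. Since $h$ is linear, SupLinUCB has regret $\tilde O(\sqrt{dT})$ on our instance (Chu et al., 2011). For $d=\lfloor\sqrt T/\log^2T\rfloor$ this is $\tilde O(T^{3/4})$, while NeuralTS incurs $\Omega(T/\log^4T)$.

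**Remark 3.7.** The constants $K_0$ and $T_0$ produced by the proof are enormous. The theorem limits the guarantees that can be proved for NeuralTS. It does not predict its behavior on small benchmarks.

## 4 Proof of the Main Theorem

This section gives the construction, states the lemmas and derives Theorem 3.4. The lemmas are proved in Appendix A. Throughout, $T$ is sufficiently large.

With the initialization of Section 2, the inner products of $g/\sqrt m$ converge to the kernel

$$\kappa(u)=\kappa_1(u)+u\kappa_0(u)=\frac1\pi+u+\sum_{k\ge1}c_ku^{2k},\qquad c_k>0,\quad\kappa(1)=2.\tag{2}$$

The expansion follows from $\kappa_1'=\kappa_0$ and the series of $\arcsin$. This kernel weights the first layer twice as much as $H$ does. We use $H$ only in Definition 3.2 and Assumption 3.3.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$ on the sphere. Let $\mu_t$ and $C_t(x,x')$ be the posterior mean and covariance before round $t$, for prior covariance $\kappa/\lambda$ and unit noise. Thus $\mu_t$ minimizes the squared loss plus $\lambda\|f\|_{\mathcal H}^2$. Write $C_t(x)=C_t(x,x)$. The *kernel sampler* uses the scores

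$$\mu_t(x_{t,k})+\beta\,C_t(x_{t,k})^{1/2}Z_{t,k},\qquad\beta=\nu\sqrt\lambda,$$

with independent standard Gaussians $Z_{t,k}$. The first lemma reduces the theorem to this sampler.

**Lemma 4.1.** Suppose the contexts take at most $d-1$ distinct values and $h=\langle b_*,\cdot\rangle$ with $\|b_*\|\le1/4$. The contexts can be perturbed so that Assumption 3.3 holds and, for all $\lambda,\nu\in[1/Q,Q]$, the following is true. We have $\tilde d\le d$. Under (1) and for large $m$, NeuralTS on the perturbed instance can be coupled with the kernel sampler on the original instance so that their regrets differ by at most $1$ with probability $1-o(1)$.

### 4.1 The instance

**Parameters.** Fix a sufficiently small absolute constant $\gamma>0$ and set

$$\tau=\gamma^4,\qquad q=\gamma^{14},\qquad\tau'=q^5,\qquad z=q^{-9}.$$

The integer $K_0$ is chosen after $\gamma$, in Lemma A.2. Let $M$ be the maximum of $K_0-1$ independent standard Gaussians, and define

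$$\alpha=z/\mathbb EM,\qquad P(u,\epsilon)=\mathbb E\,\bar\Phi\big(\alpha Me^{-\tau u/2}-z\tau\epsilon\big),$$

$$N=\Big\lfloor\frac d{30\Lambda^2}\Big\rfloor,\qquad n=\Big\lfloor\frac T{8d\Lambda^2}\Big\rfloor,\qquad n'=\lfloor\Lambda^2\rfloor n,\qquad S=\Big\lceil\frac{\tau n}{P(-1,0)}\Big\rceil.$$

**Contexts.** A *register* has its own orthonormal vectors $e_1,e_2,e_3$. With $\varphi=\frac12\arcsin\gamma$, it contains the six points

$$e^\pm=\frac{e_1\pm e_2}{\sqrt2},\qquad w^\pm=\cos\varphi\,e_1\pm\sin\varphi\,e_2,\qquad v^\pm=\alpha e^\pm+\sqrt{1-\alpha^2}\,e_3.$$

It also contains eight *anchors*: the negatives of these six points, and $\pm e_3$. We call $w^\pm$ the *write points* and $v^\pm$ the *read points*. Note that

$$\langle e^+,w^\pm\rangle^2=\langle e^-,w^\mp\rangle^2=\frac{1\pm\gamma}2,\qquad\langle w^+,w^-\rangle^2=1-\gamma^2.\tag{3}$$

For $\ell=0,\dots,\lfloor\Lambda\rfloor-1$, *family* $\ell$ consists of $N$ *chains*. Each chain has registers $0,\dots,\ell$, and register $0$ is its *head*. Let $x_\ell^*$ be $N^{-1/2}$ times the sum of the vectors $e_1$ of the heads in family $\ell$.

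We also use *singletons* $y_0,\dots,y_{\lfloor d/4\rfloor},y_{\rm lo},y_{\rm hi},y_{\rm pad}$. Registers and singletons are called *blocks*, and different blocks lie in orthogonal subspaces. Including the points $\pm x_\ell^*$, there are at most $14d/30+d/4+4+2\Lambda\le d-1$ points, so they fit in $\mathbb R^d$.

**Rewards.** Put $\Delta_1=d/(\Lambda^2\sqrt T)$ and $\Delta_2=d/(\Lambda\sqrt T)$. Let $h=\langle b_*,\cdot\rangle$, where

$$b_*=\Delta_1y_0+0.1\,y_{\rm lo}+0.2\,y_{\rm hi}-0.1\,y_{\rm pad}+\frac{\Delta_2}2\sum_\ell x_\ell^*.$$

Then $\|b_*\|^2=0.06+o(1)\le1/16$.

**Schedule.** To *force* a point is to offer $K$ copies of it. To *offer $x$ against $x'$* is to offer one copy of $x$ and $K-1$ copies of $x'$. There are four phases.

1. Force each $y_i$, $i\ge0$, for $n_1=\lfloor T/(4d)\rfloor$ rounds. Then, for each $i\ge1$, offer $y_0$ against $y_i$ for $n_1$ rounds.
2. Force $y_{\rm lo}$ for $\lfloor T/4\rfloor$ rounds. Then offer $y_{\rm hi}$ against $y_{\rm lo}$ for $\lfloor T/400\rfloor$ rounds.
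3. Force every anchor and singleton $n'$ times, and every $e^\pm$ exactly $n$ times. Then process the chains one at a time as follows, filling unused arms with $y_{\rm pad}$.
   - In the *sensing stage*, offer one copy each of the head's $w^+$ and $w^-$ for $\lfloor\tau'n\rfloor$ rounds.
   - If $\ell\ge1$, run *amplifying stages* $0\to1\to\cdots\to\ell\to0$. A stage from a source register to a target register has $S$ pairs of rounds. The first round of a pair offers one copy of the target's $w^+$ and $K_0-1$ copies of the source's $v^+$. The second does the same with $w^-$ and $v^-$.
4. Force each $-x_\ell^*$ for $n'$ rounds. Then, for each $\ell$, offer $x_\ell^*$ against $-x_\ell^*$ for $\lfloor T/(4\Lambda)\rfloor$ rounds.

Since $S\lesssim n$, Phase 3 and the forced part of Phase 4 take at most $dn'\le T/8$ rounds. The whole schedule therefore fits in $T$ rounds. We force $y_0$ in the remaining ones.

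### 4.2 Analysis of the kernel sampler

Generate the noise in advance, separately for each point. Let $\Xi_x(k)$ be the sum of the first $k$ noises at $x$, and let $n_x$ be the current number of pulls of $x$. Let $\mathcal E$ be the event that:

- $|\Xi_x(k)|\le\sqrt{6k\Lambda}$ for all $x$ and all $k\le T$;
- $|Z_{t,k}|\le\sqrt{6\Lambda}$ for all $t,k$;
- for every $x$ and every interval $I$ of rounds, the number of pulls of $x$ in $I$ is within $2\sqrt{|I|\Lambda}$ of the sum of their conditional probabilities.

Gaussian tail bounds, the Azuma–Hoeffding inequality and a union bound give $\Pr(\mathcal E)=1-o(1)$. The first two phases handle the extreme tunings.

**Lemma 4.2.** On $\mathcal E$, the regret is $\Omega(d\sqrt T/\Lambda^2)$ unless

$$\nu>\Lambda^{-3/4}\quad\text{and}\quad\beta\le\sqrt d/\Lambda^2.\tag{4}$$

From now on assume (4). Together with the range of $d$, it gives

$$\lambda=o(N),\qquad\beta^2\Lambda=o(N),\qquad d\Lambda=o(n),\qquad\Delta_2^2=o(N/n).\tag{5}$$

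For a point $x$ of a register, let $\check x$ be its projection onto $\mathrm{span}(e_1,e_2)$. Define, with sums over $x\in\{w^\pm,v^\pm\}$,

$$A=\frac1n\sum_xn_x\check x\check x^\top,\qquad\omega=\frac1{\sqrt n}\sum_x\Xi_x(n_x)\check x,$$

$$\zeta=\frac{\Xi_{e^+}(n)e^++\Xi_{e^-}(n)e^-}{\sqrt n},\qquad\delta=(I+A)^{-1}(\zeta+\omega).$$

Here $\zeta$ is a standard Gaussian vector in the plane. The next two lemmas show that each register behaves like a two-dimensional linear regression with normalized error $\delta$.

**Lemma 4.3.** The following hold on $\mathcal E$.

(a) During the stages of Phase 3, for read or write points $x,x'$ of one register,

$$nC_t(x,x')=\check x^\top(I+A)^{-1}\check x'+o(1),\qquad\sqrt n\,\mu_t(x)=\langle\check x,\delta\rangle+o(1).$$

The covariance formula also holds for arbitrary real counts of $w^\pm,v^\pm$ in $[0,2S]$. In these rounds $y_{\rm pad}$ is never pulled, and its conditional probability is at most $2T^{-2}$.

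(b) After the forced part of Phase 4, as long as $x_\ell^*$ has not been pulled, $C_t(\pm x_\ell^*)\le4/n$ and

$$\mu_t(x_\ell^*)-\mu_t(-x_\ell^*)=\sqrt{N/n}\,\big(\bar\delta_\ell+o(1)\big).$$

Here $\bar\delta_\ell$ is the average of $\langle e_1,\delta\rangle$ over the heads of family $\ell$ at the end of Phase 3.

**Lemma 4.4.** Each register has a random variable $\chi$, determined by its noises, such that $1+\|\delta\|\le\chi$ at all times and $\mathbb E\chi^2=O(\gamma^{-2})$.

Define the *load*, *imbalance* and *read imbalance* of a register by

$$\Sigma=\frac{n_{w^+}+n_{w^-}}{\tau n},\qquad D=\frac{n_{w^+}-n_{w^-}}{\tau n},\qquad D^v=\frac{n_{v^+}-n_{v^-}}{\tau n}.$$

The next lemma is the central step, and the idea is as follows. The best of the many scores of $v^\pm$ is an almost deterministic threshold, proportional to the posterior deviation of $v^\pm$. Pulling $v^\pm$ reveals little, because $\alpha$ is small. The point $w^\pm$ is pulled until its own deviation falls to a fixed fraction of that threshold, and $\beta$ cancels from this comparison.

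By (3), a source imbalance $D_{\rm in}$ separates the two thresholds by a relative amount of order $\tau\gamma D_{\rm in}$. A target imbalance $D$ separates the two write deviations only by order $\tau\gamma^2D$. Hence $D$ must grow much larger than $D_{\rm in}$.

**Lemma 4.5.** Work on $\mathcal E$. Consider an amplifying stage whose source has load $\Sigma_{\rm in}\le3$ and imbalance $D_{\rm in}\ge d^{-1/2}$. Suppose the target starts with $\Sigma\le\gamma^2$, $0\le D\le D_{\rm in}$ and $|D^v|\le6D_{\rm in}$. Suppose also that

$$\chi_{\rm source}+\chi_{\rm target}\le\tfrac12z\tau\beta\gamma^2\min\{D_{\rm in},1\}.\tag{6}$$

Then the target ends the stage with

$$\Sigma_{\rm out}=1+\tfrac12(\Sigma_{\rm in}+\gamma D_{\rm in})+O(\gamma^2),\qquad D_{\rm out}\ge\min\{10D_{\rm in},\ \Sigma_{\rm out}-O(\gamma^2)\}.$$

The same holds with the signs of all imbalances reversed.

Iterating this lemma shows that, in one of the families, almost all write pulls of a typical head go to the point that was initially estimated higher.

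**Lemma 4.6.** There is a family $\ell$, determined by $\beta$, with the following property. Put $\tau_*=\tau'$ if $\ell=0$, and $\tau_*=2\tau/(1-\gamma)$ otherwise. Each chain of this family has an event $\mathcal G$ of probability at least $1-q$ such that, on $\mathcal G\cap\mathcal E$, its head ends Phase 3 with

$$\|A-A^*\|=O(\gamma^2\tau_*),\qquad\text{where } A^*=\tau_*w^s(w^s)^\top,\quad s=\mathrm{sign}\langle e_2,\zeta\rangle.$$

These extra pulls correct positive errors more than negative ones, which creates a bias.

**Lemma 4.7.** For this family, $\bar\delta_\ell\le-\gamma\tau_*/5$ with probability at least $0.95$.

**Proof of Theorem 3.4.** Consider first the kernel sampler. If (4) fails, apply Lemma 4.2. Otherwise take $\ell$ from Lemma 4.6, and work on the intersection of $\mathcal E$ with the event of Lemma 4.7.

By Lemma 4.3(b), until $x_\ell^*$ is pulled, its posterior mean lies below that of $-x_\ell^*$ by at least $(\gamma\tau_*/6)\sqrt{N/n}$. Each score differs from its mean by at most $2\beta\sqrt{6\Lambda/n}$, which is $o(\sqrt{N/n})$ by (5). By induction, $x_\ell^*$ is never pulled. It is better than $-x_\ell^*$ by $\Delta_2$, so

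$$R_T\ge\Delta_2\Big\lfloor\frac T{4\Lambda}\Big\rfloor\ge\frac{d\sqrt T}{5\Lambda^2}.$$

Thus, for all $\lambda,\nu>0$, the kernel sampler has regret $\Omega(d\sqrt T/\Lambda^2)$ with probability at least $0.95-o(1)$. The instance does not depend on $\lambda$ or $\nu$. Lemma 4.1 transfers the bound to NeuralTS. ∎

## 5 Related Work

The closest earlier lower bound is that of Hamidi and Bayati (2020), for uninflated linear Thompson Sampling with a mismatched prior or noise model. Phase 4 uses their idea of summing biased blocks into one arm that is never pulled. The negative bias of adaptively sampled means was studied by Nie et al. (2018). Jaiswal et al. (2026) bound from below the cost of large inflation on the hypercube, and Xu (2026) gives linear regret examples for two prescribed GP-UCB schedules. These results do not cover all tunings of an algorithm on one instance.

Lattimore (2023) and Hu and Simchi-Levi (2026) show that specially designed adaptive covariates force wide confidence intervals. In our instance, NeuralTS produces the harmful design itself. Yan and Zhong (2026) show that inflation stabilizes pull counts in multi-armed bandits by weakening the feedback from reward noise. Our chains are built to overcome that effect.

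For neural bandits, Deb et al. (2024) show that the expression in the upper bound of Zhang et al. can be $\Omega(T)$. This does not bound the actual regret from below. Kassraie and Krause (2022) and Salgia et al. (2023) obtain square-root dependence on the information gain with different, layered algorithms.

We also use three known ideas. A maximum of several posterior samples acts as an optimistic estimate (Agrawal and Jia, 2017). The odd part of the two-layer ReLU kernel is linear (Bietti and Mairal, 2019). Wide networks stay close to their linearization during training (Jacot et al., 2018; Du et al., 2019; Zhou et al., 2020).

## 6 Conclusions

The $\tilde O(\tilde d\sqrt T)$ bound for NeuralTS can be improved by at most logarithmic factors, even if $\lambda$ and $\nu$ are optimized for each instance. Reaching $\tilde O(\sqrt{\tilde dT})$ therefore requires changing the algorithm.

Our proof uses one hidden layer, a large constant number of arms, a scheduled context sequence and a value of $\nu$ that is constant over time. It does not address deeper networks, small $K$, i.i.d. contexts or adaptive choices of $\nu$.

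## A Proof of Lemmas in Section 4

We need two auxiliary lemmas, proved in Appendix B.

By (2), every $f\in\mathcal H$ satisfies $f(x)-f(-x)=\langle\psi,x\rangle$ for some vector $\psi$. Define the *coordinates* $\vartheta(f)$ as follows:

- a register contributes the projection of $\psi$ onto its plane and the values at its eight anchors;
- a singleton contributes its value;
- family $\ell$ contributes $f(-x_\ell^*)$.

These determine $f$ at every context. Indeed, $f(x_\ell^*)=f(-x_\ell^*)+\langle\psi,x_\ell^*\rangle$, and for $x\in\{e^\pm,w^\pm,v^\pm\}$,

$$f(x)=\langle\psi,\check x\rangle+f(-x)+\langle x,e_3\rangle\big(f(e_3)-f(-e_3)\big).\tag{7}$$

For a block $j$, let $\mathcal H_j$ be spanned by the functions $\langle x,\cdot\rangle$ and $\sum_{k\ge1}c_k\langle x,\cdot\rangle^{2k}$, with $x$ in the block. These spaces are orthogonal to each other and to the constants. Functions in $\mathcal H_j$ vanish on all other blocks.

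**Lemma A.1.** Any coordinates $\vartheta_j$ of block $j$ are attained by some $f_j\in\mathcal H_j$ with $\|f_j\|_{\mathcal H}\lesssim\|\vartheta_j\|$. Any full vector $\vartheta$ is attained by some $f$ with $\|f\|_{\mathcal H}\lesssim\|\vartheta\|$.

**Lemma A.2.** Put $\Gamma=z^2\tau$. If $K_0$ is large enough, then $\alpha^2S/n\le\gamma^{12}$, and for $|u|\le4$ and $|\epsilon|\le1$,

$$\partial_u\log P\ge\Gamma/4,\qquad|\partial_\epsilon\log P|\le2\Gamma.$$

Since $S\ge\tau n$, this also gives $\alpha^2\le\tau$. Let $A^v$ and $\omega^v$ be the parts of $A$ and $\omega$ that come from read points. Each register is a source at most once, so $\|A^v\|\le\gamma^{12}$.

### A.1 Proof of Lemma 4.1

*Perturbing the contexts.* Move the contexts slightly on the sphere so that no two are parallel. The kernel of $H$ has an expansion like (2), with linear coefficient $3/4$. The entrywise even powers of the Gram matrix are positive semidefinite and tend to $I$, so $H\succ0$. If $X$ has the contexts as rows, then $H\succeq\frac34XX^\top$. Hence $\mathbf h^\top H^{-1}\mathbf h\le\frac43\|b_*\|^2$, and Assumption 3.3 holds.

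Before the perturbation, $H$ has rank at most $d-1$ and trace $3TK/2$. Concavity of the logarithm gives $\tilde d\le d-1$. By continuity, a small perturbation keeps $\tilde d\le d$ for all $\lambda\in[1/Q,Q]$.

With probability $1-o(1)$, the reward vector has norm at most $2\sqrt T$. Such histories, together with $(\lambda,\nu)\in[1/Q,Q]^2$, form a compact set. On it, the score and reward distributions are nondegenerate Gaussians that depend continuously on the contexts. So for a small enough perturbation, the two kernel samplers can be coupled to take the same actions with probability $1-o(1)$, and their regrets then differ by at most $1$.

*Linearizing the network.* Put $b=\sqrt m(\theta-\theta_0)$ and $\phi(x;b)=g(x;\theta)/\sqrt m=\nabla_bf$. Then

$$f=m^{-1/2}\sum_i(a_i+b_i')\,\mathrm{ReLU}\big(G_i(x)+\langle b_i,\bar x\rangle\big),$$

where $(b_i,b_i')$ are the components of $b$ and $a_i,G_i(x)\sim N(0,2)$. The first $m/2$ neurons are independent. The others repeat them with $a_i$ negated, so $f(x;\theta_0)=0$. By the law of large numbers, $\langle\phi(x;0),\phi(x';0)\rangle\to\kappa(\langle x,x'\rangle)$.

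Let $\|b\|\le\rho:=4\sqrt{T/\lambda}+1$. Neuron $i$ changes its activation only if $\|b_i\|>m^{-1/3}$ or $|G_i(x)|\le m^{-1/3}$. With probability tending to one as $m\to\infty$, there are $O(\rho^2m^{2/3})$ such neurons for every context, and $\max_i|a_i|=O(\sqrt{\log m})$. Hence $\|\phi(x;b)-\phi(x;0)\|\le\varepsilon_m\to0$, uniformly on this ball. Integrating along a segment gives $|f-\langle\phi(x;0),b\rangle|\le\rho\varepsilon_m$.

In the variable $b$, gradient descent has step size $\eta m$. For the linearized loss, it contracts by the factor $1-\eta m\lambda$ towards the ridge solution $\hat b$, which has norm at most $2\sqrt{T/\lambda}$. On the ball, the true and linearized loss gradients differ by at most some $\varepsilon_m'\to0$. By induction on $j$, the iterates stay in the ball and

$$\|b^{(j)}-\hat b\|\le(1-\eta m\lambda)^j\|\hat b\|+\varepsilon_m'/\lambda.$$

*Coupling.* The ridge prediction and $\sigma_{t,k}^2$ are continuous functions of the Gram matrix of the gradients involved. Uniformly over the histories above, $\sigma_{t,k}^2\to\lambda C_t(x_{t,k})$. The network output differs from $\mu_t$ by at most $4(1-\eta m\lambda)^J\sqrt{T/\lambda}$, plus a term vanishing as $m\to\infty$. Moreover,

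$$\lambda C_t(x)\ge\frac{2\lambda}{\lambda+2T}\ge\frac{\min\{1,\lambda\}}{2T}.$$

By (1), for large $m$ the score means differ by $O(T^{-2})$ score standard deviations. The two score vectors are therefore at total variation distance $O(\sqrt K\,T^{-2})$. Coupling them in all $T$ rounds fails with probability $o(1)$. ∎

### A.2 Proof of Lemma 4.2

In Phases 1 and 2 all points are orthonormal. Their prior is a shared intercept of variance $1/(\pi\lambda)$ plus independent terms of variance $\kappa'/\lambda$, where $\kappa'=2-1/\pi$. Let $\bar r_x$ be the empirical means and put $\rho_x=n_x/(n_x+\lambda/\kappa')$. Gaussian conditioning gives

$$\mu_t(x)=\mu_\circ+\rho_x(\bar r_x-\mu_\circ),\qquad\mu_\circ=\frac{\sum_x\rho_x\bar r_x}{2\pi-1+\sum_x\rho_x},\qquad C_t(x)\ge\frac1{n_x+\lambda}.$$

*Case $\nu>\Lambda^{-3/4}$ and $\beta>\sqrt d/\Lambda^2$.* Consider the unforced rounds of Phase 1. Since $d\ge\Lambda^6$, we have $|\bar r_x|\le\Delta_1+\sqrt{6\Lambda/n_1}\le2\Delta_1$, and so $|\mu_t(x)|\le2\Delta_1$. For $i\ge1$, the score variance of $y_i$ is at least

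$$\frac{\beta^2}{2n_1+\lambda}\ge\frac12\min\Big\{\frac{\beta^2}{2n_1},\nu^2\Big\}\ge\Delta_1^2.$$

Thus $y_0$ loses with probability at least $\bar\Phi(4)/2$ in each of at least $T/17$ rounds. On $\mathcal E$, the regret is $\Omega(T\Delta_1)$.

*Case $\nu\le\Lambda^{-3/4}$.* Consider the unforced rounds of Phase 2. There $\bar r_{\rm lo}=0.1+o(1)$, and the empirical means of the $y_i$ are $o(1)$. Suppose that

$$\rho_{\rm hi}\le\rho_{\rm lo}/50\quad\text{and}\quad\rho_{\rm hi}|\bar r_{\rm hi}|\le\rho_{\rm lo}/200.\tag{8}$$

Then $|\mu_\circ|\le0.03$, and $\mu_t(y_{\rm lo})-\mu_t(y_{\rm hi})\ge\rho_{\rm lo}/20$.

If $\lambda\le T$, then $\rho_{\rm lo}\ge1/6$, and (8) holds until $y_{\rm hi}$ is pulled. The score noise is at most $\nu\sqrt{12\Lambda}=o(1)$, so $y_{\rm hi}$ is never pulled in this phase.

If $\lambda>T$, then

$$\rho_{\rm lo}\ge\frac{\kappa'T}{7\lambda},\qquad\rho_{\rm hi}\le\frac{\kappa'T}{400\lambda},\qquad\rho_{\rm hi}|\bar r_{\rm hi}|\le\frac{\kappa'}\lambda\Big(\frac T{2000}+\sqrt{6T\Lambda}\Big).$$

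So (8) holds throughout, and $y_{\rm hi}$ loses each round with probability at least $1/2$. In both subcases the regret on $\mathcal E$ is $\Omega(T)$. ∎

### A.3 Proof of Lemma 4.3

In Phase 3 we omit the coordinates $f(-x_\ell^*)$, which enter no observation. Let $V$ be the design matrix in the coordinates $\vartheta$. Let $\tilde\vartheta$ be the unregularized least squares estimate, and put $\hat\vartheta=\vartheta(\mu_t)$ and $\vartheta^*=\vartheta(h)$.

*Least squares.* In Phase 3, $V$ is block diagonal. By (7), the block of register $j$ is

$$V_j=n\begin{pmatrix}I+A&*\\ *&(n'/n)I+*\end{pmatrix},$$

where the starred matrices have norm $\lesssim1$. By the Schur complement formula, $nV_j^{-1}$ differs from $\mathrm{diag}((I+A)^{-1},0)$ by a matrix of norm $\lesssim n/n'$.

The noise vector in the normal equations has planar part $\sqrt n(\zeta+\omega)$, and its total norm is $\lesssim\sqrt{n'\Lambda}$. Since $n\Lambda/n'\to0$,

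$$\sqrt n(\tilde\vartheta_j-\vartheta_j^*)=(\delta,0)+o(1).\tag{9}$$

Also $V\succeq(n/2)I$, both here and after the forced part of Phase 4.

*Effect of regularization.* Least squares projects the noise, so $\|\tilde\vartheta-\vartheta^*\|_V^2\le\sum_x\Xi_x(n_x)^2/n_x\le6d\Lambda$. By Lemma A.1 and (5), $\tilde\vartheta$ is attained by a function of norm at most $\|b_*\|+o(1)\le1$. Comparing its ridge objective with that of $\mu_t$ gives

$$\|\hat\vartheta-\tilde\vartheta\|_V^2+\lambda\|\mu_t\|_{\mathcal H}^2\le\lambda.\tag{10}$$

In particular, $\|\hat\vartheta-\vartheta^*\|=o(1)$.

By Lemma A.1, the prior precision matrix of $\vartheta$ has norm $\lesssim\lambda=o(n)$. The posterior covariance is therefore at most $V^{-1}$, and is within $o(1/n)$ of it. This proves all the covariance claims.

Every posterior mean is within $o(1)$ of $h$. If the draws of a round satisfy $|Z_{t,k}|\le\sqrt{6\Lambda}$, then by (5) so is every score. Since $h(y_{\rm pad})=-0.1$ while $h=o(1)$ on registers, the claims about $y_{\rm pad}$ follow.

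*Means in Phase 3.* By the representer theorem, $\mu_t=\mu_\circ+\sum_j\mu^{(j)}$ with a constant $\mu_\circ$ and $\mu^{(j)}\in\mathcal H_j$. Evaluate this identity at the points $e_3$ of $N$ registers, where $h=0$. By (10),

$$\sqrt N|\mu_\circ|\le\|\hat\vartheta-\vartheta^*\|+\sqrt2\,\|\mu_t\|_{\mathcal H}\le2.$$

For a register $j$, (5) gives $\|\vartheta_j^*\|=o(n^{-1/2})$. The projection bound applied to this block then gives $\|\tilde\vartheta_j\|^2\lesssim\Lambda/n$.

Use Lemma A.1 to replace $\mu^{(j)}$ by a function in $\mathcal H_j$ that moves the block's coordinates to $\tilde\vartheta_j$. Other blocks are unaffected, so optimality of $\mu_t$ gives

$$\|\hat\vartheta_j-\tilde\vartheta_j\|_{V_j}^2\lesssim\lambda\big(\Lambda/n+\mu_\circ^2\big)=o(1).$$

Together with (7) and (9), this proves (a).

*Means in Phase 4.* Until $x_\ell^*$ is pulled, no observation of this phase involves the registers of family $\ell$. Their least squares estimates still satisfy (9). The functional $f\mapsto f(x_\ell^*)-f(-x_\ell^*)$ has norm one in our coordinates. By (10), its value at $\mu_t$ is

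$$\Delta_2+\sqrt{N/n}\,(\bar\delta_\ell+o(1))+O(\sqrt{\lambda/n}).$$

Now (5) proves (b). ∎

### A.4 Proof of Lemma 4.4

Put $b^\pm=\sqrt n\,\Xi_{w^\pm}(n_{w^\pm})/(n+n_{w^\pm})$. Let $p$ be the planar vector with $\langle p,w^\pm\rangle=b^\pm$. Since $2\sin\varphi$ and $2\cos\varphi$ are at least $\gamma$, we have $\|p\|\le\sqrt2(|b^+|+|b^-|)/\gamma$. Furthermore,

$$\omega=\omega^v+b^+w^++b^-w^-+(A-A^v)p,\qquad\|(I+A)^{-1}(A-A^v)\|\le2.$$

We may therefore take

$$\chi=1+\|\zeta\|+\frac\alpha{\sqrt n}\sum_\pm\max_{k\le S}|\Xi_{v^\pm}(k)|+\frac4\gamma\sum_\pm\sup_k\frac{\sqrt n\,|\Xi_{w^\pm}(k)|}{n+k}.$$

By Doob's inequality, the third term has second moment $O(\alpha^2S/n)=O(1)$. Applying the same inequality on $k\le n$ and on the ranges $2^in<k\le2^{i+1}n$ shows that each supremum has second moment $O(\sum_i2^{-i})=O(1)$. ∎

### A.5 Proof of Lemma 4.5

Below, $w^\pm$ belong to the target, $v^\pm$ belong to the source, and $\Sigma,D$ are the target's current values. Define

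$$u^\pm=\frac1\tau\log\frac{\alpha^2C_t(w^\pm)}{C_t(v^\pm)},\qquad\epsilon^\pm=\frac{\mu_t(w^\pm)-\mu_t(v^\pm)}{z\tau\beta\,C_t(w^\pm)^{1/2}}.$$

The probability that $w^\pm$ beats all copies of $v^\pm$ is exactly $p^\pm=P(u^\pm,\epsilon^\pm)$. On $\mathcal E$, over any part of the stage, the pull count of $w^\pm$ and the sum of the $p^\pm$ agree, after division by $\tau n$, up to an error

$$\lesssim\sqrt{\Lambda/n}=o(d^{-1/2}).\tag{11}$$

This error includes the effect of the padding arms.

*The load.* Put $\Sigma^\circ=1+\frac12(\Sigma_{\rm in}+\gamma D_{\rm in})\in[1,2.6]$. While $\Sigma\le3$, both registers have $\|A\|=O(\tau)$. Lemma 4.3(a), the expansion $(I+A)^{-1}=I-A+O(\tau^2)$, and (3) give

$$u^\pm=\tfrac12(\Sigma_{\rm in}\pm\gamma D_{\rm in})-\Sigma+O(\gamma^2).$$

Lemmas 4.3(a) and 4.4, with (6), give $|\epsilon^\pm|\le\gamma^2\min\{D_{\rm in},1\}$. By Lemma A.2, there is a numerical constant $C$ such that

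$$\Sigma\ge\Sigma^\circ+C\gamma^2\ \Longrightarrow\ p^\pm\le e^{-\Gamma\gamma^2}P(-1,0),$$

$$\Sigma\le\Sigma^\circ-C\gamma^2\ \Longrightarrow\ p^+\ge e^{\Gamma\gamma^2}P(-1,0).$$

Recall that $S\,P(-1,0)=(1+o(1))\tau n$, and note that $\Gamma\ge20\gamma^{-3}$. After passing $\Sigma^\circ+C\gamma^2$, the load gains at most $3e^{-\Gamma\gamma^2}+o(1)\le\gamma^2$. In particular, it never reaches $3$. If it stayed below $\Sigma^\circ-C\gamma^2$ throughout, it would gain at least $e^{\Gamma\gamma^2}-o(1)>3$, a contradiction. This proves the formula for $\Sigma_{\rm out}$.

*The imbalance.* Since $D_{\rm in}$ may be tiny, we need an error proportional to the imbalances. The reflection $e_2\mapsto-e_2$ of one register preserves the kernel, the forced counts and all other blocks. Consequently $C_t(w^-)$ is exactly the variance that $w^+$ would have if the register's $+$ and $-$ counts were exchanged. The same holds for $v^\pm$.

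Treat the counts as real numbers. Along the segment from the exchanged counts to the actual ones, Lemma 4.3(a) gives

$$\frac{\partial\log C_t(x)}{\partial n_{x'}}=-\frac{C_t(x,x')^2}{C_t(x)}=-\frac1n\Big(\frac{\langle\check x,\check x'\rangle^2}{\|\check x\|^2}+O(\tau)\Big).$$

Integrate, using (3) and $\alpha^2\le\tau$. For any register of load at most $3$, in terms of its own imbalances,

$$\frac1\tau\log\frac{C_t(w^+)}{C_t(w^-)}=-\gamma^2D+O(\tau)(|D|+|D^v|),$$

$$\frac1\tau\log\frac{C_t(v^+)}{C_t(v^-)}=-\gamma D+O(\tau)(|D|+|D^v|).$$

Apply the first formula to the target and the second to the source, at the start of a pair. The source's read imbalance is then minus the change in $D$ since the stage began. The single pull between the two rounds changes $u^-$ by $O(1/(\tau n))=o(D_{\rm in})$. Hence the values used in the pair satisfy

$$u^+-u^-=\gamma D_{\rm in}-\gamma^2D+O(\tau)(D_{\rm in}+|D|).$$

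If $D\le11D_{\rm in}$, this is at least $\gamma D_{\rm in}/2$. For negative $D$, we use that $\gamma^2|D|$ dominates $O(\tau)|D|$. Lemma A.2 then gives

$$\log(p^+/p^-)\ge\Gamma D_{\rm in}(\gamma/8-4\gamma^2)\ge2D_{\rm in}/\gamma^2,$$

and therefore

$$p^+-p^-\ge\tanh(D_{\rm in}/\gamma^2)\,(p^++p^-).\tag{12}$$

Suppose some pair starts with $D>11D_{\rm in}$. After the last such pair we always have $p^+\ge p^-$. By (11), $D_{\rm out}\ge11D_{\rm in}-o(d^{-1/2})\ge10D_{\rm in}$.

Otherwise, (12) holds for every pair, and

$$D_{\rm out}\ge\tanh(D_{\rm in}/\gamma^2)(\Sigma_{\rm out}-\gamma^2)-o(d^{-1/2}).$$

If $D_{\rm in}\ge\gamma$, the right side is $\Sigma_{\rm out}-O(\gamma^2)$. If $D_{\rm in}<\gamma$, the bound $\tanh x\ge\frac12\min\{x,1\}$ shows that it is at least $D_{\rm in}/(4\gamma)-o(D_{\rm in})\ge10D_{\rm in}$. ∎

### A.6 Proof of Lemma 4.6

Let $\mathcal G$ be the event that $\chi\le2^k/q$ in register $k$ for every $k$, and that the head satisfies

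$$|\langle e_2,\zeta\rangle|\ge\frac q4,\qquad\tau'\|\zeta\|+\frac1{\sqrt n}\sum_\pm\max_{k\le\tau'n}|\Xi_{w^\pm}(k)|\le\frac q{16}.$$

By Lemma 4.4 and the inequalities of Markov and Doob, its failure probability is at most $O(q^2/\gamma^2)+q/4+O(\sqrt{\tau'}/q)\le q$. Work on $\mathcal G\cap\mathcal E$, and assume $s=+$ by symmetry.

*Sensing.* Throughout this stage $\|\delta-\zeta\|\le q/16$. Lemma 4.3(a) gives $\sqrt n(\mu_t(w^+)-\mu_t(w^-))\ge\gamma q/8$ and $C_t(w^+)+C_t(w^-)\le4/n$. Thus $w^+$ beats $w^-$ with probability at least $\Phi(\gamma q/(16\beta))$.

At $\beta=q^2$ we have $2\Phi(\gamma q/(16\beta))-1\ge1-\gamma^2$. By concavity of $\Phi$ on $[0,\infty)$ and (11), the stage ends with

$$\Sigma_0\le\frac{\tau'}\tau\le\gamma^2,\qquad D_0\ge\frac{\tau'}\tau(1-\gamma^2)\min\Big\{1,\frac{q^2}\beta\Big\}-o(d^{-1/2}).$$

If $\beta\le q^2$, this proves the lemma with $\ell=0$.

*Amplification.* Suppose $\beta>q^2$. By (4),

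$$D_0\ge D_*:=\frac{\tau'q^2}{2\tau\beta}\in[d^{-1/2},\tfrac12).$$

Let $k_*$ be the least integer with $10^{k_*}D_*\ge1/2$. Put $\ell_0=\lceil4\log(1/\gamma)\rceil$ and $\ell=k_*+\ell_0$. This family exists, because $k_*\le1+\frac12\log_{10}d$.

Let $\Sigma_k,D_k$ describe the target after the $k$-th amplifying stage, for $1\le k\le\ell+1$. We show by induction that

$$\Sigma_k\le3,\qquad D_k\ge\min\{10^kD_*,1/2\}.$$

It suffices to check the hypotheses of Lemma 4.5. For $k\le\ell$, the target has no earlier read or write pulls. For $k=\ell+1$, the target is the head. It has load at most $\gamma^2$, imbalance in $[0,\gamma^2]$ and $|D^v|=D_1\le3$, while $D_{\rm in}\ge1/2$.

To check (6), note that the choice of $k_*$ gives $2^kD_*\le2^{\ell_0+2}\min\{10^{k-1}D_*,1/2\}$ for $k\le\ell+1$. The right side of (6) is therefore at least

$$\frac{z\tau'q^2\gamma^2}{4D_*}\cdot\frac{2^kD_*}{2^{\ell_0+2}}=\frac{2^{k+1}}q\cdot\frac{\gamma^{-12}}{2^{\ell_0+5}}\ge\frac{2^{k+1}}q.$$

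On $\mathcal G$, the left side is at most $2^{k+1}/q$. This completes the induction.

For $k>k_*$ the input imbalance is at least $1/2$, so Lemma 4.5 gives $D_k=\Sigma_k-O(\gamma^2)$. Hence, for $k_*<k\le\ell$,

$$\Sigma_{k+1}=1+\tfrac12(1+\gamma)\Sigma_k+O(\gamma^2).$$

This recursion contracts towards $2/(1-\gamma)$ with factor at most $0.6$, and $0.6^{\ell_0}\le\gamma^2$. The head's final load and imbalance are thus both $2/(1-\gamma)+O(\gamma^2)$. Together with $\|A^v\|\le\gamma^{12}$, this proves the lemma. ∎

### A.7 Proof of Lemma 4.7

For each head, let $\delta^*=(I+A^*)^{-1}\zeta$. These vectors are independent and identically distributed across chains, and $\|\delta^*\|\le\|\zeta\|$. By the Sherman–Morrison formula,

$$\mathbb E\langle e_1,\delta^*\rangle=-\frac{\tau_*}{1+\tau_*}\cos\varphi\,\sin\varphi\;\mathbb E|\langle e_2,\zeta\rangle|=-\frac{\tau_*}{1+\tau_*}\cdot\frac\gamma{\sqrt{2\pi}}\le-\frac{\gamma\tau_*}3.$$

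Let $\tilde\omega$ be the contribution to $\omega$ of the head's first $\lfloor2\tau_*n\rfloor$ write pulls, or of all of them if there are fewer. Orthogonality of martingale increments gives $\mathbb E\|\tilde\omega\|^2\le2\tau_*$ and $\mathbb E\|\omega^v\|^2\le2\gamma^{12}$. It also shows that the average of $\langle e_1,\tilde\omega\rangle$ over the heads has mean zero and variance at most $2\tau_*/N$.

It remains to bound $\mathrm{Rem}=\delta-\delta^*-\tilde\omega$. On $\mathcal G\cap\mathcal E$, the number of write pulls is at most $n\operatorname{tr}A\le2\tau_*n$. Then $\omega=\tilde\omega+\omega^v$, and

$$\|\mathrm{Rem}\|\le\|A-A^*\|\,\|\zeta\|+\|A\|\,\|\tilde\omega\|+\|\omega^v\|.\tag{13}$$

We have $\tau_*\le3\gamma^4$. Also $\omega^v=0$ when $\ell=0$, and $\tau_*\ge\gamma^4$ when $\ell\ge1$. This event therefore contributes $O(\gamma^2\tau_*)$ to $\mathbb E\|\mathrm{Rem}\|$.

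On the complement of $\mathcal G$, we use the Cauchy–Schwarz inequality.

- If $\ell\ge1$, then $\|\mathrm{Rem}\|\le\chi+\|\zeta\|+\|\tilde\omega\|$. The contribution is $O(\sqrt q/\gamma)=O(\gamma^2\tau_*)$.
- If $\ell=0$, then (13) always holds, with $\|A\|,\|A^*\|\le\tau_*$. The contribution is $O(\tau_*\sqrt q)$.

Thus $\mathbb E[\|\mathrm{Rem}\|\mathbf 1_{\mathcal E}]=O(\gamma^2\tau_*)$. By Markov's inequality, the average of $\|\mathrm{Rem}\|$ over the heads is at most $\gamma\tau_*/10$ with probability $1-O(\gamma)-o(1)$. Since $N\to\infty$, Chebyshev's inequality controls the other two averages. With probability at least $0.95$,

$$\bar\delta_\ell\le-\frac{\gamma\tau_*}3+\frac{\gamma\tau_*}{10}+o(1)\le-\frac{\gamma\tau_*}5.\qquad∎$$

## B Proof of Auxiliary Lemmas in Appendix A

### B.1 Proof of Lemma A.1

A singleton is interpolated by a linear function.

In a register, the coordinates determine the odd part of $f$, which is linear on $\mathrm{span}(e_1,e_2,e_3)$. They then prescribe the even part at the seven pairwise nonparallel points $e^\pm,w^\pm,v^\pm,e_3$. The Gram matrix of $\sum_{k\ge1}c_ku^{2k}$ at these points is positive definite, by the argument in Appendix A.1. So the even values can be interpolated in $\mathcal H_j$. All registers are congruent, so one constant bounds the norm of this interpolation map for all of them.

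By orthogonality, $f_0=\sum_jf_j$ has norm $\lesssim\|\vartheta\|$. It has the required coordinates, except possibly at the points $-x_\ell^*$. Only family $\ell$ contributes to $f_0(-x_\ell^*)$, so $\sum_\ell f_0(-x_\ell^*)^2\le2\|f_0\|_{\mathcal H}^2$.

To correct these values, let $e_1^{(1)},\dots,e_1^{(N)}$ belong to the heads of family $\ell$, and set

$$F_\ell(x)=\frac N{N-1}\Big(\langle x_\ell^*,x\rangle^2-\frac1N\sum_{i=1}^N\langle e_1^{(i)},x\rangle^2\Big).$$

This even function equals $1$ at $\pm x_\ell^*$ and vanishes at every other context. By (2), a quadratic form $x^\top Bx$ has norm $O(\|B\|_{\mathrm F})$ in $\mathcal H$. The matrices of the $F_\ell$ have bounded Frobenius norms and act on orthogonal subspaces. Adding suitable multiples of the $F_\ell$ to $f_0$ proves the claim. ∎

### B.2 Proof of Lemma A.2

The Gaussian Poincaré inequality gives $\operatorname{Var}M\le1$, while $\mathbb EM\to\infty$ as $K_0\to\infty$. Hence $\alpha\to0$ and $\alpha M\to z$ in $L^2$. The first two derivatives of $\bar\Phi$ are bounded. So on the stated rectangle, $P$ and its first derivatives converge uniformly to those of the positive function

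$$P_\infty(u,\epsilon)=\bar\Phi\big(z(e^{-\tau u/2}-\tau\epsilon)\big).$$

The argument of $\bar\Phi$ is $z(1+O(\tau))$. The Gaussian hazard rate at $x>0$ lies between $x$ and $x+1/x$. Therefore

$$\partial_u\log P_\infty=\tfrac\Gamma2\big(1+O(\tau+z^{-2})\big),\qquad\partial_\epsilon\log P_\infty=\Gamma\big(1+O(\tau+z^{-2})\big).$$

This proves the derivative bounds for large $K_0$. Finally, $\alpha^2S/n\le2\alpha^2\tau/P(-1,0)$, which tends to zero as $K_0\to\infty$. ∎
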